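\documentclass[11pt,draftclsnofoot,letterpaper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{A Short Proof of the Multi-Stage Robust Chinese Remainder Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust Chinese remainder theorem (CRT) of Xiao, Xia and Wang concerns a nonnegative integer below the least common multiple of arbitrary moduli. It recovers the quotients of this integer, in one stage or in several, from remainders that carry small integer errors. We give a short proof of their necessary and sufficient condition for one stage and of their error bounds for several stages, for their own algorithms. The proof rests on one observation: the algorithm solves a translation-invariant system of inequalities, and substituting the true quotients into this system gives the condition on the errors. No B\'ezout parametrization, CRT reconstruction formula or case analysis is needed. The same observation gives a necessary and sufficient condition for the multi-stage algorithm to succeed, for any number of stages. Separately, we show that greedy pairwise merging maximizes the resulting common error bound over all groupings of the given moduli.
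\end{abstract}

\section{Introduction}

In phase unwrapping and in frequency estimation from undersampled signals, an integer $N$ has to be estimated from noisy values of its remainders modulo $M_1,\dots,M_L$. Exact remainders determine $N$ modulo the least common multiple (lcm) of the moduli by the Chinese remainder theorem (CRT) \cite{ore}, but slightly wrong ones can lead to a very different integer. A robust CRT avoids this by finding the quotients $\lfloor N/M_i\rfloor$, called folding numbers, exactly. When all pairs of moduli have the same greatest common divisor (gcd), errors below a quarter of this gcd can be handled by a search \cite{llx} or in closed form \cite{wx}.

Xiao, Xia and Wang \cite{xxw} treated arbitrary moduli. Their Theorem 1 says exactly for which errors their single stage algorithm succeeds. Their Theorems 2--4 give sufficient conditions, which can allow larger errors, when the algorithm is applied to groups of moduli in two or three stages. Their proof of Theorem 1 parametrizes the solutions of $L-1$ linear equations by B\'ezout's lemma, applies the general CRT to a system with reduced moduli, and obtains necessity by following a rounding mistake through the algorithm in two cases.

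Later work simplified parts of this argument. Xu \cite{xu} derived a formula for a folding number from a single B\'ezout identity, which gives single stage sufficiency under a common error bound. Xiao, Huo and Xia \cite[Lemma 1]{xhx}, extending \cite{md} for matrix moduli, avoided the reduced moduli by recovering the products of moduli and folding numbers. They still call on the CRT and keep the two cases. Guo and Xia built a multi-stage scheme for matrix moduli on that result \cite{gx1}. They also characterized the error bounds under which the folding numbers are identifiable at all \cite{gx2}, which is a different question from the success of a given algorithm on given errors.

In this paper, we prove all four theorems of \cite{xxw} by describing what the algorithms return instead of following how they compute it. The algorithms add multiples of the moduli to the erroneous remainders so that the results are close to one another, in a sense that we call \emph{aligned}. With the true folding numbers, the results are the errors plus the constant $N$. Alignment ignores constants, so the true folding numbers solve the algorithm's problem exactly when the errors are aligned. Necessity is then immediate. Sufficiency needs only the fact that a nonnegative common multiple smaller than the lcm is zero. The argument extends to any number of stages and gives a necessary and sufficient condition there too, where \cite{xxw} has sufficient ones.

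The algorithms, including the rounding of remainder differences, are those of \cite{wx,xxw}, and looking for unfolded remainders that are close together is already the idea of the search in \cite{llx}. The closest earlier proof is that of \cite{xhx}, whose use of products we follow. The sufficiency half of our induction on stages is the two-stage argument of \cite{xxw} in recursive form. Our contribution is the exact description of the output by alignment, and the shorter proof that it allows.

Section \ref{sec2} treats one stage and Section \ref{sec3} treats any number of stages. Together they contain the whole proof. Section \ref{sec4} is a supplement on the choice of groups, and Section \ref{sec5} concludes.

\section{Single Stage Robust CRT}\label{sec2}

Throughout, $M_1,\dots,M_L$ are positive integers, in any order and not necessarily distinct, and $N$ is an integer with
\begin{equation}\label{range}
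0\le N<\lcm(M_1,\dots,M_L).
\end{equation}
Write $N=n_iM_i+r_i$ with $0\le r_i<M_i$. We observe integers $\tilde r_i=r_i+\Delta r_i$ and seek the folding numbers $n=(n_1,\dots,n_L)$. Note that
\begin{equation}\label{truth}
n_iM_i+\tilde r_i=N+\Delta r_i .
\end{equation}
For real $z$, let $[z]$ be the unique integer with
\begin{equation}\label{round}
-\tfrac12\le z-[z]<\tfrac12 .
\end{equation}
Rounding is nondecreasing, commutes with adding an integer, and satisfies $|[z]|\le[\,|z|\,]$. From estimates $\hat n_i$ one forms
$$\hat N=\Big[\frac1L\sum_{i=1}^L(\hat n_iM_i+\tilde r_i)\Big].$$
If $\hat n=n$ and $|\Delta r_i|\le\tau_i$ for all $i$, then \eqref{truth} gives
\begin{equation}\label{error}
|\hat N-N|=\Big|\Big[\frac1L\sum_{i=1}^L\Delta r_i\Big]\Big|\le\Big[\frac1L\sum_{i=1}^L\tau_i\Big].
\end{equation}
The same holds if all the averages are taken over a nonempty subset of the indices. So it remains to decide when $\hat n=n$.

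The single stage algorithm of \cite{xxw}, with reference modulus $M_1$, is the following.
\begin{itemize}
\item \textbf{Step 1:} For $2\le i\le L$, put $m_i=\gcd(M_1,M_i)$ and $\hat q_i=[(\tilde r_i-\tilde r_1)/m_i]$.
\item \textbf{Step 2:} Let $\hat n_1$ be the least nonnegative integer such that $\hat n_1M_1\equiv m_i\hat q_i \pmod{M_i}$ for $2\le i\le L$. If there is none, the algorithm fails.
\item \textbf{Step 3:} For $2\le i\le L$, put $\hat n_i=(\hat n_1M_1-m_i\hat q_i)/M_i$.
\end{itemize}
In \cite{xxw}, the $i$th congruence of Step 2 is written after division by $m_i$ and multiplication by the inverse of $M_1/m_i$ modulo $M_i/m_i$. This does not change its solutions.

Call a vector $y=(y_1,\dots,y_L)$ \emph{aligned} for the moduli $M_1,\dots,M_L$ if
$$-m_i/2\le y_i-y_1<m_i/2\qquad\text{for }2\le i\le L .$$
Adding the same constant to all entries does not affect alignment.

\begin{theorem}\label{single}
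\cite[Theorem 1]{xxw} Assume \eqref{range}. The single stage algorithm returns $\hat n=n$ if and only if the error vector $\Delta r$ is aligned, that is,
$$-\gcd(M_1,M_i)/2\le\Delta r_i-\Delta r_1<\gcd(M_1,M_i)/2\qquad\text{for }2\le i\le L .$$
\end{theorem}

\begin{IEEEproof}
For any $x\in\mathbb Z^L$, the number $(x_1M_1-x_iM_i)/m_i$ is an integer. So the definition \eqref{round} of rounding says that
\begin{equation}\label{key}
x_1M_1-x_iM_i=m_i\hat q_i\ \text{ for all } i\ge2
\quad\Longleftrightarrow\quad
(x_iM_i+\tilde r_i)_{i=1}^L\ \text{ is aligned}.
\end{equation}
Steps 2 and 3 return the integer solution of this system with least $x_1\ge0$. By \eqref{truth}, $n$ is a solution if and only if $\Delta r$ is aligned. This proves necessity.

Conversely, if $n$ is a solution, the algorithm returns a solution $\hat n$ with $0\le\hat n_1\le n_1$. Subtracting the two sets of equations shows that $(n_i-\hat n_i)M_i$ does not depend on $i$. This number is a common multiple of the moduli, and taking $i=1$ shows that it lies in $[0,N]$. By \eqref{range} it is zero.
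\end{IEEEproof}

\begin{remark}
The two cases in \cite{xxw,xhx} serve to find which $\hat n_i$ is spoiled by a wrong $\hat q_j$. The theorem does not require this: the output satisfies \eqref{key}, so it differs from every vector that does not. Likewise, comparing $\hat n_1$ directly with $n_1$ removes the need to show that $n_1<\lcm(M_2/m_2,\dots,M_L/m_L)$ and to apply the CRT to these reduced moduli.
\end{remark}

\section{Multi-Stage Robust CRT}\label{sec3}

We start with an example from \cite{xxw}. Split the moduli $180,220,486,513$ into the pairs $\{180,220\}$ and $\{486,513\}$, whose gcds are $20$ and $27$ and whose lcms are $1980$ and $9234$. The first stage aligns each pair. The second stage shifts each pair as a whole, by a multiple of its lcm, so that the two rounded averages become aligned for the moduli $1980$ and $9234$, whose gcd is $18$. Such a shift cannot disturb the alignment inside a pair. The general proof uses just this fact.

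A \emph{grouping} $T$ of the indices $1,\dots,L$ is defined recursively. It is either a single index, or a partition into $s\ge2$ parts $T_1,\dots,T_s$, each with its own grouping. The part $T_1$ is the reference. The \emph{groups} of $T$ are the whole index set, its parts, their parts, and so on. A group with more than one index is called \emph{composite}. Overlapping groups, which \cite{xxw} allows, are covered by listing a modulus and its remainder once for each use. A stage with only one input changes nothing and is omitted.

For a group $S$, let $\delta_S$ be the lcm of its moduli. The \emph{center} of an integer vector $y$ on $S$ is
$$c_{\{i\}}(y)=y_i,\qquad c_S(y)=\Big[\frac1s\sum_{j=1}^s c_{S_j}(y)\Big]\quad\text{if $S$ has parts }S_1,\dots,S_s .$$
Like a single rounded average, it satisfies
\begin{equation}\label{center}
c_S(y+a)=c_S(y)+a\quad(a\in\mathbb Z),\qquad |c_S(y)|\le\max_{i\in S}|y_i| ,
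\end{equation}
where $y+a$ means that $a$ is added to every entry.

The multi-stage algorithm returns $0$ on a single index. On a grouping with parts $T_1,\dots,T_s$ and $\delta_j=\delta_{T_j}$ it proceeds as follows, and fails if any of its calls fails.
\begin{itemize}
\item \textbf{Step 1:} Run the algorithm on each $T_j$ to obtain $\hat K_i$ for $i\in T_j$. Let $\hat N_j$ be the center of $(\hat K_iM_i+\tilde r_i)_i$ on $T_j$.
\item \textbf{Step 2:} Run the single stage algorithm with moduli $\delta_1,\dots,\delta_s$ and erroneous remainders $\hat N_1,\dots,\hat N_s$ to obtain $\hat l_1,\dots,\hat l_s$.
\item \textbf{Step 3:} Return $\hat n_i=\hat l_j\delta_j/M_i+\hat K_i$ for $i\in T_j$.
\end{itemize}
For groupings of depth one, two and three, these are the single stage, two-stage and three-stage methods of \cite{xxw}.

Call $y$ \emph{$T$-aligned} if, for every composite group $S$ of $T$ with parts $S_1,\dots,S_s$, the vector of centers $(c_{S_j}(y))_{j=1}^s$ is aligned for the moduli $\delta_{S_1},\dots,\delta_{S_s}$. By \eqref{center}, adding an integer constant to $y$ does not affect this property.

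\begin{theorem}\label{multi}
Assume \eqref{range}, and let $T$ be any grouping. The multi-stage algorithm returns $\hat n=n$ if and only if the integer error vector $\Delta r$ is $T$-aligned.
\end{theorem}

\begin{IEEEproof}
We use induction on $L$. For $L=1$ there is no condition, and $\hat n_1=0=n_1$. Let $L\ge2$.

For necessity we show that, whenever the algorithm returns $\hat n$, the vector $(\hat n_iM_i+\tilde r_i)_i$ is $T$-aligned. By induction, $(\hat K_iM_i+\tilde r_i)_{i\in T_j}$ is $T_j$-aligned. Step 3 adds the constant $\hat l_j\delta_j$ to it. This preserves $T_j$-alignment and moves the centers to the numbers $\hat l_j\delta_j+\hat N_j$, which are aligned by \eqref{key}. The claim follows. If $\hat n=n$, the vector in question is $N+\Delta r$, so $\Delta r$ is $T$-aligned.

For sufficiency let $\Delta r$ be $T$-aligned, and write $N=l_j\delta_j+N_j$ with $0\le N_j<\delta_j$. For $i\in T_j$, the remainder of $N_j$ modulo $M_i$ is $r_i$. Induction, applied to $N_j$, gives $\hat K_iM_i=N_j-r_i$, and so $\hat N_j=N_j+c_{T_j}(\Delta r)$ by \eqref{center}. The errors $c_{T_j}(\Delta r)$ are aligned, so Theorem \ref{single} gives $\hat l_j=l_j$. Hence $\hat n_iM_i=l_j\delta_j+N_j-r_i=n_iM_i$.
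\end{IEEEproof}

The bounds of \cite{xxw} now follow because small errors are aligned. For a composite group $S$ with parts $S_1,\dots,S_s$, put
\begin{equation}\label{GS}
G_S=\max_{k}\,\min_{j\ne k}\frac{\gcd(\delta_{S_k},\delta_{S_j})}{4}.
\end{equation}

\begin{corollary}\label{bounds}
Assume \eqref{range}, let the integer errors satisfy $|\Delta r_i|\le\tau_i$, and put $\tau_S=\max_{i\in S}\tau_i$. Suppose that every composite group $S$ satisfies
\begin{equation}\label{pair}
\tau_{S_1}+\tau_{S_j}<\gcd(\delta_{S_1},\delta_{S_j})/2\qquad\text{for }2\le j\le s .
\end{equation}
Then the multi-stage algorithm returns $\hat n=n$, and \eqref{error} holds. In particular, this is so if each reference part is chosen to attain the maximum in \eqref{GS}, as in \cite{xxw}, and
\begin{equation}\label{quarter}
\tau_i<G_S\qquad\text{for every composite group $S$ and every }i\in S .
\end{equation}
\end{corollary}

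\begin{IEEEproof}
By \eqref{center}, $|c_{S_j}(\Delta r)-c_{S_1}(\Delta r)|\le\tau_{S_1}+\tau_{S_j}$. So \eqref{pair} makes $\Delta r$ $T$-aligned, and Theorem \ref{multi} applies. With the stated references, \eqref{quarter} gives $\tau_{S_1}+\tau_{S_j}<2G_S\le\gcd(\delta_{S_1},\delta_{S_j})/2$.
\end{IEEEproof}

\begin{remark}
At depth one, \eqref{quarter} gives Corollary 1 of \cite{xxw}. In the notation of that paper, the $L_j$ remainders of the $j$th group share a bound $\tau_j$. At depth two the numbers $G_S$ are its $G_j$ and $G$, so the hypothesis $\tau_j<\min(G_j,G)$ of its Theorems 2 and 3 implies \eqref{quarter}. At depth three they are its $G_j$, $\Upsilon_t$ and $\Upsilon$, and the hypothesis of its Theorem 4 implies \eqref{quarter}. In each case \eqref{error}, with each first-stage group counted once, is the bound $|\hat N-N|\le[\sum_jL_j\tau_j/\sum_jL_j]$ stated there. The unequal bounds in its Corollaries 3 and 5 are instances of \eqref{pair}.
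\end{remark}

\begin{example}
For the groups $\{180,220\}$ and $\{486,513\}$, Theorem \ref{multi} says that the algorithm succeeds exactly when
$$-10\le\Delta r_2-\Delta r_1<10,\qquad -\tfrac{27}{2}\le\Delta r_4-\Delta r_3<\tfrac{27}{2},$$
$$-9\le\Big[\frac{\Delta r_3+\Delta r_4}{2}\Big]-\Big[\frac{\Delta r_1+\Delta r_2}{2}\Big]<9 .$$
These hold if all errors are below $18/4$ in absolute value, which is the bound of \cite{xxw}. They also hold for $\Delta r=(9,1,-5,5)$. The last one fails for $\Delta r=(-5,-5,4,4)$, so with these errors the algorithm succeeds for no $N$.
\end{example}

\section{An Algorithm for Grouping Moduli}\label{sec4}

Let $L\ge2$. If all remainders have the same error bound $\tau$, condition \eqref{quarter} reads $\tau<G(T)$, where $G(T)$ is the minimum of $G_S$ over the composite groups of $T$. How to choose the groups and the number of stages is asked in \cite{xxw}, which gives a procedure that may find a two-stage improvement. When the number of stages is free, the following rule maximizes $G(T)$. The rule and the cut argument in its proof are modelled on Kruskal's spanning tree algorithm \cite{kruskal} and its standard analysis.
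\begin{enumerate}
\item Start with $L$ clusters, each holding one index.
\item While two or more clusters remain, choose distinct clusters $A,B$ with $\gcd(\delta_A,\delta_B)$ largest, and replace them by the group with parts $A$ and $B$.
\end{enumerate}
Let $T^*$ be the resulting grouping, with ties broken arbitrarily.

\begin{theorem}
Let $T$ be any grouping that uses each of $M_1,\dots,M_L$ at least once and uses no other modulus. Then $G(T^*)\ge G(T)$.
\end{theorem}

\begin{IEEEproof}
Consider the clusters just before any merge, and identify repeated entries of $T$ with their original indices. Take a minimal group $S$ of $T$ that is not contained in one cluster. It exists because the whole index set is not contained in one. Then $S$ is composite, and each of its parts lies in a single cluster. Let the part $S_k$ attain the maximum in \eqref{GS} and lie in the cluster $A$. Some other part $S_j$ lies in a cluster $B\ne A$. Since $\delta_{S_k}$ divides $\delta_A$ and $\delta_{S_j}$ divides $\delta_B$,
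$$\gcd(\delta_A,\delta_B)\ge\gcd(\delta_{S_k},\delta_{S_j})\ge4G_S\ge4G(T).$$
The pair that is merged has at least this gcd. So $G_{S'}\ge G(T)$ for every composite group $S'$ of $T^*$.
\end{IEEEproof}

The theorem compares only the common bounds $G(T)$. It makes no claim about unequal error bounds or about other decoders, for which see \cite{gx2}.

\section{Conclusion}\label{sec5}

Whenever the algorithms of Xiao, Xia and Wang return an answer, the unfolded remainders are aligned. The correctly unfolded remainders are a translate of the error vector. For $0\le N<\lcm(M_1,\dots,M_L)$ and integer errors, these two facts and the definition of the lcm show that the algorithms succeed exactly when the errors are aligned, whatever the number of stages. The four theorems of \cite{xxw} follow from this statement.

\end{document}
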